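\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tX}{\widetilde X}

\title{Sharp Wasserstein Stability of the Generalized Midpoint Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close a generator must be to the data when its generalized Midpoint Divergence $D$ is small. Shlenskii et al.\ proved that $D$ vanishes only for equal distributions, and Wang et al.\ proved $W_1^2\le 2D$ for the noiseless linear interpolant. We treat noisy and nonlinear interpolants. For laws with finite second moments and symmetric interpolants that are affine outside a bounded set, we prove
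\[
W_1\lesssim D^{1/4},\qquad W_2\lesssim\big(D\log\log(1/D)\big)^{1/4}.
\]
For laws supported in a fixed ball, every symmetric interpolant is allowed. If the data law has mass $O(r^k)$ within distance $r$ of its mean, the $W_1$ bound improves to $D^{(k+1)/(k+4)}$ for $k<2$, to $\sqrt D\log(1/D)$ for $k=2$, and to $\sqrt{D\log(1/D)}$ for $k>2$. Under Brownian bridge noise, the schedule used for Midpoint Generative Models, all of these rates are optimal, including the logarithms.
\end{abstract}

\section{Introduction}

Flow-based generative models \cite{lipman,liu,albergo} need many network evaluations per sample, which has led to a search for objectives that train a one-step generator directly. Midpoint Generative Models (MGM), due to Shlenskii et al.\ \cite{mgm}, provide one such objective. A generated sample $X_0\sim p_0$ and a data sample $X_1\sim p_1$ are joined by a stochastic interpolant whose direction of time is hidden. The generalized Midpoint Divergence $D(p_0,p_1)$ measures how well $X_1-X_0$ can be predicted from one point of this path. The main theorem of \cite{mgm} states that, under finite second moments,
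\[
D(p_0,p_1)=0\quad\Longleftrightarrow\quad p_0=p_1 .
\]

Training does not reach $D=0$, so one needs to know what a small value of $D$ certifies. Wang et al.\ \cite{zf2st} answered this for the noiseless linear interpolant, by proving
\begin{equation}\label{eq:wang}
W_1(p_0,p_1)^2\le 2D(p_0,p_1).
\end{equation}
Their proof integrates a continuity equation and relies on $X_1-X_0$ being the velocity of the path. This fails once the path is curved or noisy. The image experiments in \cite{mgm} use the Brownian bridge schedule $\sigma_t^2=\sigma t(1-t)$, and the reported sample quality is markedly worse without noise. To our knowledge, no quantitative form of the definiteness theorem was known for this schedule. We find the exact form, up to constant factors, and it differs from \eqref{eq:wang}.

\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item We strengthen definiteness to the estimate $W_2\lesssim(D\log\log(1/D))^{1/4}$, with a constant that depends on the data only through its second moment and does not depend on the generator (\S\ref{sec:w2}). For noisy interpolants, convergence in $D$ is then equivalent to convergence in $W_2$.
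\item We bound $W_1$ at a rate governed by the mass that the data law places near its own mean. The rate has a phase transition when this mass scales as $r^2$ (\S\ref{sec:w1}).
\item We prove matching lower bounds in every dimension, for every $C^4$ path with Brownian bridge noise (\S\ref{sec:sharp}). In particular, \eqref{eq:wang} is false for these interpolants with any constant. We also show that, for unbounded laws, some restriction on the path at infinity is necessary (\S\ref{sec:general}).
\end{itemize}

\section{Background}

We recall the interpolants (\S\ref{sec:interp}) and the divergence (\S\ref{sec:div}) of \cite{mgm}. All laws are on $\R^d$ and have finite second moments. For $s\in\{1,2\}$, the Wasserstein distance $W_s(p_0,p_1)$ is the infimum of $(\E|X-Z|^s)^{1/s}$ over couplings of $X\sim p_0$ and $Z\sim p_1$.

\subsection{Symmetric Stochastic Interpolants}\label{sec:interp}

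Take independent $X_0\sim p_0$, $X_1\sim p_1$ and $\epsilon\sim\mathcal N(0,\mathrm{Id})$. A stochastic interpolant \cite{albergo} is a process $X_t=I_t(X_0,X_1)+\sigma_t\epsilon$, $t\in[0,1]$, where $I$ is jointly $C^2$ in time and space and $t\mapsto\sigma_t^2$ is $C^2$. We always impose the endpoint and symmetry conditions
\[
I_0(x,z)=x,\qquad \sigma_0=0,\qquad I_t(x,z)=I_{1-t}(z,x),\qquad \sigma_t=\sigma_{1-t}.
\]

\subsection{Generalized Midpoint Divergence}\label{sec:div}

Let $(Y,Y')$ equal $(X_0,X_1)$ or $(X_1,X_0)$ according to an independent fair coin. The flipped observation and its displacement field are
\[
\tX_t=I_t(Y,Y')+\sigma_t\epsilon,\qquad \widetilde v_t(y)=\E[X_1-X_0\mid\tX_t=y].
\]
The generalized Midpoint Divergence, written $D^{I,\sigma}_{\mathrm{t\text{-}mid}}$ in \cite{mgm}, is
\[
D(p_0,p_1)=\int_0^{1/2}\E\,|\widetilde v_t(\tX_t)|^2\,dt .
\]
Its definiteness \cite[Theorem 3.3]{mgm} is proved by letting $t\downarrow0$. This shows that $D=0$ forces
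\begin{equation}\label{eq:limit}
(x-\bar x)\,(p_0-p_1)(dx)=0,\qquad \bar x:=\E X_1 .
\end{equation}

\section{Stability of the Generalized Midpoint Divergence}

This section contains our results. We bound $W_2$ in \S\ref{sec:w2} and obtain finer rates for $W_1$ in \S\ref{sec:w1}. In \S\ref{sec:sharp} we show that these bounds are attained, and in \S\ref{sec:general} we turn to arbitrary paths. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Stability in \texorpdfstring{$W_2$}{W2}}\label{sec:w2}

\begin{definition}[Affine at infinity]
An interpolant is \emph{affine at infinity} if there are scalar functions $\alpha,\beta\in C^2([0,1])$ such that $I_t(x,z)=\alpha_tx+\beta_tz$ for all $t$ and all $(x,z)$ outside a fixed bounded set.
\end{definition}

This includes both paths used in \cite{mgm}, the linear and the trigonometric one, and puts no further condition on the noise.

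\begin{theorem}[Stability in $W_2$]\label{thm:w2}
Fix a symmetric stochastic interpolant that is affine at infinity, and let $M\ge1$. There is a constant $C$, depending only on the interpolant, $d$ and $M$, such that whenever $\E|X_1|^2\le M$ and $0<\delta\le1/16$,
\[
D(p_0,p_1)\le\delta\quad\Longrightarrow\quad W_2(p_0,p_1)\le C\big(\delta\log\log(1/\delta)\big)^{1/4}.
\]
\end{theorem}

Neither law needs a density, and no bound on the second moment of $p_0$ is assumed. The theorem identifies the notion of convergence that the objective enforces.

\begin{corollary}[Convergence in the divergence]\label{cor:top}
If the interpolant is affine at infinity and $\sigma_t>0$ on $(0,1)$, then $D(q_n,p)\to0$ if and only if $W_2(q_n,p)\to0$.
\end{corollary}

\subsection{Stability in \texorpdfstring{$W_1$}{W1}}\label{sec:w1}

The factor $x-\bar x$ in \eqref{eq:limit} suggests that errors near the data mean are the hardest to detect. We measure the mass of that region by the condition
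\begin{equation}\label{eq:mass}
p_1\{x:|x-\bar x|\le r\}\le Ar^k\qquad\text{for all }r>0 .
\end{equation}
Every law satisfies it with $k=0$ and $A=1$. A law with a bounded density satisfies it with $k=d$, and a law with no mass near its mean satisfies it for every $k$. Define
\[
\omega_k(\delta)=
\begin{cases}
\delta^{(k+1)/(k+4)}, & 0\le k<2,\\
\sqrt\delta\,\log(1/\delta), & k=2,\\
\sqrt{\delta\log(1/\delta)}, & k>2.
\end{cases}
\]

\begin{theorem}[Stability in $W_1$]\label{thm:w1}
In the setting of Theorem~\ref{thm:w2}, suppose that $p_1$ satisfies \eqref{eq:mass}. Then, with $C$ depending also on $k$ and $A$,
\[
D(p_0,p_1)\le\delta\quad\Longrightarrow\quad W_1(p_0,p_1)\le C\,\omega_k(\delta).
\]
In particular, $W_1(p_0,p_1)\le C\delta^{1/4}$ without any assumption on the mass near the mean.
\end{theorem}

The following heuristic explains the exponent. Rearranging mass $r^k$ at scale $r$ near $\bar x$ costs $r^{k+1}$ in $W_1$. It creates a field of size $r$, which Brownian noise erases after time $r^2$. Hence $D\approx r^k\cdot r^2\cdot r^2$. The logarithms arise when many scales contribute equally.

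Both theorems are proved by constructing a critic. Given a test function $\phi$, we write $\phi(x)-\phi(\bar x)=(x-\bar x)\cdot\Phi(x)$, cut the field $\Phi$ into dyadic shells around $\bar x$, and spread each shell over a short time interval with the heat semigroup. The resulting critic recovers $\int\phi\,d(p_0-p_1)$ up to an error caused by the motion of the path. This error is itself a test function of at most half the norm, so it can be absorbed.

\subsection{Optimality of the Rates}\label{sec:sharp}

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
Let $d\ge1$. Fix a symmetric stochastic interpolant with $I\in C^4$ and $\sigma_t^2\ge c_0t$ on $[0,1/2]$ for some $c_0>0$. In each of the following statements, $c>0$ is independent of $\delta$ and all laws are supported in the closed unit ball.
\begin{enumerate}
\item[(a)] For every sufficiently small $\delta>0$ there are $p_0,p_1$ with
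\[
D(p_0,p_1)\le\delta,\qquad W_2(p_0,p_1)\ge c\big(\delta\log\log(1/\delta)\big)^{1/4}.
\]
\item[(b)] Let $k\ge0$. For every sufficiently small $\delta>0$ there are $p_0,p_1$, with $p_1$ satisfying \eqref{eq:mass} for $A=1$, such that
\[
D(p_0,p_1)\le\delta,\qquad W_1(p_0,p_1)\ge c\,\omega_k(\delta).
\]
For $k>0$ the law $p_1$ does not depend on $\delta$. For $k>2$ it has no mass near its mean.
\end{enumerate}
\end{theorem}

The hypotheses hold for the linear and trigonometric paths with $\sigma_t^2=\sigma t(1-t)$, for every $\sigma>0$. For the linear path, any amount of Brownian noise therefore lowers the $W_1$ exponent from $1/2$ in \eqref{eq:wang} to $1/4$ in the worst case.

\subsection{Arbitrary Interpolants}\label{sec:general}

For bounded data, such as images in pixel space, the behavior of the path at infinity plays no role.

\begin{corollary}[Bounded laws]\label{cor:bounded}
For laws $p_0,p_1$ supported in a fixed ball, Theorems~\ref{thm:w2} and~\ref{thm:w1} hold for every symmetric stochastic interpolant, with constants depending also on the ball.
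\end{corollary}

If both the laws and the path are unrestricted, there is no universal rate in $W_1$ and no control at all in $W_2$.

\begin{proposition}[A condition at infinity is needed]\label{prop:wild}
For every sequence $\delta_n>0$ there are a smooth symmetric path $I$ and laws $q_n$ such that, for every noise schedule and with $p$ the point mass at the origin,
\[
D(q_n,p)\le\delta_n,\qquad W_1(q_n,p)=1/n,\qquad W_2(q_n,p)=1 .
\]
\end{proposition}

\section{Related Work}

We discuss three groups of results: identification by time symmetry, quantitative forms of it, and comparisons between probability metrics.

\medskip\noindent\textbf{Zero-flow and midpoint criteria.}
Wang et al.\ \cite{zfe} introduced the criterion that the midpoint velocity of linear Flow Matching vanishes exactly for equal laws; as stated in \cite{zf2st}, it assumes nonvanishing characteristic functions. Shlenskii et al.\ \cite{mgm} introduced the time flip, the generalized divergence and its variational form. Their identity \eqref{eq:limit} is the starting point of our construction. \textit{These results describe when a discrepancy is zero, whereas we determine what a small value implies.}

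\medskip\noindent\textbf{Wasserstein control and two-sample tests.}
The closest result is \eqref{eq:wang}, proved in \cite{zf2st} for the Zero-Flow Discrepancy, which equals $2D$ for the noiseless linear path. For that interpolant it is stronger than Theorem~\ref{thm:w1}: it has no logarithm, is dimension-free, and needs only first moments. English et al.\ \cite{english} allow noise, but study the Jensen--Shannon divergence between the marginals at times $t$ and $1-t$. They obtain minimax testing rates for bounded, compactly supported densities with a smooth difference. \textit{Our bounds concern the MGM objective with noisy or nonlinear paths, require no densities, and control $W_2$ as well as $W_1$.}

\medskip\noindent\textbf{Multiscale and dual bounds for transport distances.}
Decomposing a function along the heat semigroup is classical \cite{stein}. Comparisons of Wasserstein distances with wavelet and negative Sobolev norms appear in \cite{shirdhonkar,peyre,nwb}. We reach $W_2$ through the second Zolotarev distance. The comparison between the two, which extends an inequality of Rio to $\R^d$, is due to Bo\l botowski and Bouchitt\'e \cite{bb}; we include a short proof of the variant for unequal means that we need. \textit{In our setting the scales are tied to a moving path, the weights depend on both laws, and the signal degenerates at the mean.}

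\section{Discussion and Limitations}

A small generalized Midpoint Divergence guarantees closeness in Wasserstein distance, and under Brownian bridge noise we have found the exact order of that guarantee. For data with no mass near its mean, the noise costs only a factor $\sqrt{\log(1/D)}$ relative to \eqref{eq:wang}. For data concentrated near its mean, it changes the exponent.

Our results have three limitations. The constants depend on the dimension and the interpolant, and we have not tracked this dependence. Optimality is proved only for noise of Brownian order, and weaker noise can give better rates, as \eqref{eq:wang} shows. Finally, we study the population divergence, which corresponds to an optimal critic. We do not analyze the training dynamics or the variant in \cite{mgm} that adds noise only to the critic loss.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, we write
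\[
q=p_0,\qquad p=p_1,\qquad \mu=q-p,\qquad D=D(q,p),\qquad \br x=1+|x|.
\]
Matrices and tensors carry the operator norm. Constants $c,C>0$ may change from line to line. They depend only on the interpolant, $d$ and $M$, and on $k$ and $A$ where these appear.

\subsection{A Multiscale Estimate}

Here the interpolant is affine at infinity. We prove one estimate, Proposition~\ref{prop:master}, from which both upper bounds follow.

\paragraph{Normalization.}
We have $\alpha_0=1$ and $\beta_0=0$. Choose $T\in(0,1/2]$ with $\alpha_t\ge1/2$ on $[0,T]$. Subtract $\bar x$ from both endpoints and, for $t\le T$, replace the observation by $\alpha_t^{-1}(\tX_t-(\alpha_t+\beta_t)\bar x)$. This changes neither the Wasserstein distances nor the conditional expectation of $X_1-X_0$. Keeping the names $\tX_t$ and $\sigma_t$, we may assume that $p$ has mean zero, that $\int|x|^2dp\le M$, and that for $t\le T$
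\[
\tX_t=Y+R_t(Y,Y')+\sigma_t\epsilon,\qquad R_t(x,z)=b_tz+N_t(x,z).
\]
Here $b_t=\beta_t/\alpha_t$, the map $N$ is $C^2$, $N_0=0$, and $N_t$ vanishes outside a closed ball $\mathcal K\subset\R^{2d}$ centered at the origin. Since $|\bar x|\le\sqrt M$, the radius of $\mathcal K$ is at most $C$. Hence there are $L\ge1$ and a nondecreasing function $\eta$ with $\eta(0+)=0$, both depending only on the interpolant, such that for $t\le T$
\begin{equation}\label{eq:path}
\sigma_t^2\le Lt,\qquad |b_t|+\|N_t\|_\infty+\|\nabla N_t\|_\infty\le Ct,\qquad \|\nabla^2N_t\|_\infty\le\eta(t).
\end{equation}

\paragraph{Test functions.}
Let
\begin{align*}
\mathcal F_1&=\{\phi\in C^1:\ \phi(0)=0,\ |\nabla\phi(x)|\le\br x\},\\
\mathcal F_2&=\{\phi\in C^2:\ \phi(0)=0,\ \nabla\phi(0)=0,\ |\nabla^2\phi(x)|\le1\},
\end{align*}
and $\zeta_s=\sup_{\phi\in\mathcal F_s}\int\phi\,d\mu$. Then $\mathcal F_2\subset\mathcal F_1$, and $\zeta_1,\zeta_2$ are finite because $p$ and $q$ have second moments.

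\begin{lemma}\label{lem:compare}
We have $|\int x\,d\mu|\le\sqrt{2D}$ and $\int|x|^2dq\le M+2\zeta_2$. Moreover,
\[
W_1(q,p)\le\zeta_1,\qquad W_2(q,p)^2\le4\zeta_2+C\sqrt{D(1+\zeta_2)} .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $|\E(X_1-X_0)|^2\le\E|\widetilde v_t(\tX_t)|^2$ for every $t$, which gives the first claim. The second follows from $|x|^2/2\in\mathcal F_2$. The third is Kantorovich--Rubinstein duality together with mollification.

For the last claim, let $(X,Z)$ be a $W_2$-optimal coupling of $q$ and $p$. There is a proper lower semicontinuous convex function $u$ with $X\in\partial u(Z)$ almost surely \cite[Theorem 2.12]{villani}. Its Moreau envelope $\hat u(w)=\min_z\{u(z)+|w-z|^2/2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\hat u(z+x)=x$ whenever $x\in\partial u(z)$ \cite{moreau}. Thus the Hessian of $\phi(x)=\hat u(2x)/2-|x|^2/2$ lies between $-\mathrm{Id}$ and $\mathrm{Id}$ in the sense of distributions, and
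\[
\nabla\phi\big((X+Z)/2\big)=(X-Z)/2 .
\]
Taylor's formula at the midpoint gives $\phi(X)-\phi(Z)\ge|X-Z|^2/4$. Also $|\nabla\phi(0)|\le\E(|X|+|Z|)\le C\sqrt{1+\zeta_2}$. Mollifying $\phi$ and subtracting its affine part at the origin, we obtain
\[
W_2(q,p)^2/4\le\int\phi\,d\mu\le\zeta_2+|\nabla\phi(0)|\sqrt{2D}.\qedhere
\]
\end{proof}

\paragraph{Shells and time windows.}
Let $\Lambda\ge\max\{1024L,1/T\}$. It will be fixed after Lemma~\ref{lem:error}, and until then no constant depends on it. Put $r_j=2^{-j}$. A \emph{schedule} consists of an integer $J\ge0$ and numbers $\lambda_j,\tau_j,t_j$, $0\le j\le J$, with
\begin{equation}\label{eq:schedule}
\sum_{j=0}^Je^{-\lambda_j/\Lambda}\le e^{-1},\qquad \tau_j=r_j^2/\lambda_j,\qquad 0<t_j\le\tau_j/2 .
\end{equation}
In particular, $\lambda_j\ge\Lambda$ and $\tau_j\le r_j^2/\Lambda\le T$. Constants never depend on the schedule, and sums over $j$ run from $0$ to $J$. Define
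\[
S_0=\{|x|\ge1/2\},\qquad S_j=\{r_j/2\le|x|\le2r_j\}\ \ (j\ge1),\qquad
\ell_j(y)=\exp\Big(-\frac{\operatorname{dist}(y,S_j)^2}{64L\tau_j}\Big).
\]
These weights have three properties:
\begin{align}
\ell_j(y+w)^{2a}&\le e^{a|w|^2/(32L\tau_j)}\,\ell_j(y)^a &&(a>0),\label{eq:shift}\\
\textstyle\sum_j\ell_j(y)&\le6,\label{eq:overlap}\\
(1+|y|/r_j)^2\,\ell_j(y)&\le Ce^{-|y|/r_j} &&(j\ge1).\label{eq:decay}
\end{align}
The first follows from $\operatorname{dist}(y,S_j)^2\le2\operatorname{dist}(y+w,S_j)^2+2|w|^2$. For the second, $\operatorname{dist}(y,S_j)\le r_j/4$ holds for at most five indices, and for the others $\ell_j(y)\le e^{-\lambda_j/(1024L)}\le e^{-\lambda_j/\Lambda}$. The third follows from $\tau_j\le r_j^2$ and $\operatorname{dist}(y,S_j)\ge|y|-2r_j$.

\paragraph{The critic.}
Fix a smooth $\chi:\R^d\to[0,1]$ that equals $0$ on $\{|x|\le1/2\}$ and $1$ on $\{|x|\ge1\}$. Set $\chi_0=\chi$ and $\chi_j=\chi(\cdot/r_j)-\chi(\cdot/r_{j-1})$ for $j\ge1$. Given $s\in\{1,2\}$ and $\phi\in\mathcal F_s$, let
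\[
\Phi_j(x)=\chi_j(x)\,\phi(x)\,x/|x|^2,\qquad\text{so that}\qquad \sum_jx\cdot\Phi_j(x)=\chi(x/r_J)\,\phi(x).
\]
For $0\le i\le s$ we have $|\nabla^i\phi(x)|\le|x|^{s-i}\br x^{2-s}$, and hence
\[
|\nabla^i\Phi_j(x)|\le Cr_j^{s-1-i}\br x^{1-i}\one_{S_j}(x).
\]
Let $P_u\Phi(y)=\E\Phi(y+\sqrt u\,\epsilon)$ be the heat semigroup, with $\partial_uP_u=\frac12\Delta P_u$. For $0<u\le2L\tau_j$, $0\le n\le5$ and $i=\min\{n,s\}$,
\begin{equation}\label{eq:heat}
|\nabla^nP_u\Phi_j(y)|\le Cu^{(i-n)/2}\,r_j^{s-1-i}\,\br y^{1-i}\,\ell_j(y)^4 .
\end{equation}
Indeed, placing $n-i$ derivatives on the Gaussian kernel bounds the left side by
\[
Cu^{(i-n)/2}\,\E\big[\br\epsilon^{5}\,|\nabla^i\Phi_j(y+\sqrt u\,\epsilon)|\big].
\]
Now use $\br{y+\sqrt u\,\epsilon}^{1-i}\le C\br y^{1-i}\br\epsilon$ and $\one_{S_j}(y+\sqrt u\,\epsilon)\le e^{|\epsilon|^2/4}\ell_j(y)^4$. The latter follows from \eqref{eq:shift} with $a=4$.

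Let $\theta_j(t)=(\tau_j-t)/(\tau_j-t_j)$. For $t\in(t_j,\tau_j]$ define
\[
f_{j,t}=-\big(\theta_j'+L\theta_j\Delta\big)P_{2Lt-\sigma_t^2}\Phi_j,\qquad
F_{j,t}=P_{\sigma_t^2}f_{j,t}=-\partial_t\big(\theta_jP_{2Lt}\Phi_j\big),
\]
and let both fields be zero at other times. Our critic is $f_t=\sum_jf_{j,t}$. We also put $F_t=\sum_jF_{j,t}$ and
\[
\Psi=\int_0^TF_t\,dt=\sum_jP_{2Lt_j}\Phi_j .
\]
Since $|\theta_j'|\le2/\tau_j$, $Lt\le2Lt-\sigma_t^2\le2Lt$ and $t\le\tau_j\le r_j^2$, estimate \eqref{eq:heat} gives
\begin{align}
|f_{j,t}(y)|&\le C\big(r_j^{s-1}\tau_j^{-1}+r_j^{-1}t^{(s-2)/2}\big)\br y\,\ell_j(y)^4,\label{eq:f}\\
|\nabla^nF_{j,t}(y)|&\le Cr_j^{-1}t^{-1-(n-s)/2}\br y^{1-s}\ell_j(y)^4 &&(n=s,\ s+1),\label{eq:F}\\
|\nabla F_{j,t}(y)|&\le C(t\tau_j)^{-1/2}\ell_j(y)^4 &&(s=2).\label{eq:F1}
\end{align}

Averaging over the coin and the noise,
\[
2\,\E\big[f_t(\tX_t)\cdot(X_0-X_1)\big]=\iint(x-z)\cdot\big[F_t(x+R_t(x,z))+F_t(z+R_t(z,x))\big]\,q(dx)\,p(dz).
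\]
The integrand has at most quadratic growth and is antisymmetric in $(x,z)$. Its integral against $p\otimes p$ is therefore zero, and $q$ may be replaced by $\mu$. Define
\begin{align*}
U_{j,t}(x,z)&=F_{j,t}(x+R_t(x,z))-F_{j,t}(x)+F_{j,t}(z+R_t(z,x))-F_{j,t}(z),\\
\mathcal E(x)&=\sum_j\int\!\!\int_{t_j}^{\tau_j}(x-z)\cdot U_{j,t}(x,z)\,dt\,p(dz).
\end{align*}
Integrating in time and using $\int z\,dp=0$ and $\mu(\R^d)=0$, we obtain
\begin{equation}\label{eq:identity}
2\int_0^T\E\big[f_t(\tX_t)\cdot(X_0-X_1)\big]dt=\int x\cdot\Psi\,d\mu+\Big(\int x\,d\mu\Big)\cdot\Big(\int\Psi\,dp\Big)+\int\mathcal E\,d\mu .
\end{equation}

\begin{lemma}[The error is a small test function]\label{lem:error}
If $\phi\in\mathcal F_s$, then $\mathcal E\in C^s$ and
\[
|\nabla^s\mathcal E(x)|\le C\big(\Lambda^{-1/4}+\eta(1/\Lambda)\big)\br x^{2-s}.
\]
\end{lemma}

\begin{proof}
Only times $t\ge\min_jt_j>0$ occur. On this range the fields have linear growth and bounded derivatives, uniformly in $t$. Since $p$ has a second moment, we may differentiate under the integrals, and $\mathcal E\in C^s$.

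Fix $j,t,z$ and write $F=F_{j,t}$, $U=U_{j,t}$, $y=x+R_t(x,z)$ and $y'=z+R_t(z,x)$. Derivatives of $U$, $y$ and $y'$ are taken in $x$. By \eqref{eq:path},
\begin{gather*}
|y-x|\le Ct\br z,\qquad |y'-z|\le Ct\br x,\\
|\nabla y-\mathrm{Id}|+|\nabla y'|\le Ct,\qquad |\nabla^2y|+|\nabla^2y'|\le C\eta(t)\one_{\mathcal K}(x,z).
\end{gather*}
The product and chain rules give $|\nabla^s((x-z)\cdot U)|\le C(E_0+\dots+E_4)$, where
\begin{gather*}
E_0=|\nabla^{s-1}U|,\qquad E_1=t\,|x-z|\,|\nabla^sF(y)|,\qquad E_2=|x-z|\,|\nabla y'|^s\,|\nabla^sF(y')|,\\
E_3=\one_{\{s=2\}}\,\eta(t)\one_{\mathcal K}(x,z)\big(|\nabla F(y)|+|\nabla F(y')|\big),\qquad
E_4=|x-z|\,|\nabla^sF(y)-\nabla^sF(x)|.
\end{gather*}
For every $w$ on the segment $[x,y]$ we have
\begin{equation}\label{eq:weights}
|x-z|\br w^{1-s}\le C\br x^{2-s}\br z,\qquad |x-z|\,|\nabla y'|^s\br{y'}^{1-s}\le Ct\br x^{2-s}\br z .
\end{equation}
Both bounds are immediate for $s=1$. For $s=2$, the first follows from $|x|\le|w|+C\br z$. The second is clear on $\mathcal K$. Outside $\mathcal K$ we have $y'=z+b_tx$, so that $|x-z|\,|\nabla y'|\le|y'|+C|z|$, and the bound follows.

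\emph{The terms $E_0,E_1,E_2$.} By \eqref{eq:F} and \eqref{eq:F1}, $\|\nabla^nF\|_\infty\le C/(tr_j)$ for $1\le n\le s$. Moreover,
\[
|U|\le\|\nabla F\|_\infty\big(|y-x|+|y'-z|\big),\qquad |\nabla U|\le\|\nabla^2F\|_\infty|y-x|+Ct\|\nabla F\|_\infty .
\]
Together with \eqref{eq:F} and \eqref{eq:weights}, this gives $E_0+E_1+E_2\le C\br x^{2-s}\br z/r_j$. Since $\sum_j\tau_j/r_j\le2/\Lambda$, these terms contribute at most $C\Lambda^{-1}\br x^{2-s}\br z$ after integration in $t$ and summation in $j$.

\emph{The term $E_3$.} On $\mathcal K$ we have $|y-x|+|y'-z|\le C\tau_j$. By \eqref{eq:F1} and \eqref{eq:shift},
\[
\int_{t_j}^{\tau_j}E_3\,dt\le C\eta(1/\Lambda)\big(\ell_j(x)+\ell_j(z)\big).
\]
By \eqref{eq:overlap}, the sum over $j$ is at most $C\eta(1/\Lambda)$.

\emph{The term $E_4$.} Use either the mean value theorem or the triangle inequality, followed by \eqref{eq:F} and \eqref{eq:weights}. This gives
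\[
E_4\le C\br x^{2-s}\,\frac{\br z}{r_j}\,\min\Big\{\frac{\br z}{\sqrt t},\frac1t\Big\}\sup_{w\in[x,y]}\ell_j(w)^4 .
\]
If $r_j\br z\le1$, then $|y-x|\le C\tau_j/r_j\le C\sqrt{\tau_j}$, so the supremum is at most $C\ell_j(x)$ by \eqref{eq:shift}. Hence
\[
\int_{t_j}^{\tau_j}E_4\,dt\le C\Lambda^{-1/2}\br x^{2-s}\br z^2\ell_j(x).
\]
If $r_j\br z>1$, bound the supremum by $1$ and the minimum by the geometric mean $\br z^{1/2}t^{-3/4}$. Then
\[
\int_{t_j}^{\tau_j}E_4\,dt\le C\Lambda^{-1/4}\br x^{2-s}\br z^{3/2}r_j^{-1/2}.
\]
The sum of $r_j^{-1/2}$ over these indices is at most $C\br z^{1/2}$. With \eqref{eq:overlap}, the total contribution of $E_4$ is at most $C\Lambda^{-1/4}\br x^{2-s}\br z^2$. Integrating the three contributions against $p(dz)$ proves the lemma.
\end{proof}

We now fix $\Lambda$ so large that the bound of Lemma~\ref{lem:error} is at most $\frac12\br x^{2-s}$ for both values of $s$. From here on, constants may depend on $\Lambda$. If $s=1$, then $2(\mathcal E-\mathcal E(0))\in\mathcal F_1$. If $s=2$, then $2(\mathcal E-\mathcal E(0)-x\cdot\nabla\mathcal E(0))\in\mathcal F_2$. In the latter case also $|\nabla\mathcal E(0)|\le1/2$, because $\mathcal F_2\subset\mathcal F_1$ and the construction of $\mathcal E$ does not depend on $s$. In both cases, Lemma~\ref{lem:compare} gives
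\begin{equation}\label{eq:absorb}
\Big|\int\mathcal E\,d\mu\Big|\le\frac{\zeta_s}2+\sqrt D .
\end{equation}

\begin{proposition}[Multiscale estimate]\label{prop:master}
Let $\nu=p+q$. For a schedule \eqref{eq:schedule} and $s\in\{1,2\}$, put
\begin{gather*}
m_0=\int\br x^2d\nu,\qquad m_j=\int\ell_j\,d\nu\ \ (j\ge1),\\
\pi_j=\nu\{\br x>1/r_j\},\qquad \gamma_j=\lambda_j+(2-s)\log(\tau_j/t_j).
\end{gather*}
Then $\sum_jr_j^{-2}\pi_j\le2m_0$, and
\begin{equation}\label{eq:master}
\zeta_s\le Cr_J^s\,\nu\{|x|\le r_J\}+C\sum_jt_j^{s/2}m_j+C\Big(D\sum_jr_j^{2s-4}\gamma_j(m_j+\pi_j)\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows by summing a geometric series under the integral. For the second, take $\phi\in\mathcal F_s$. We have
\[
\phi-x\cdot\Psi=\big(1-\chi(x/r_J)\big)\phi+\sum_jx\cdot\big(\Phi_j-P_{2Lt_j}\Phi_j\big),
\]
and by \eqref{eq:heat},
\[
|\Phi_j-P_{2Lt_j}\Phi_j|\le\frac12\int_0^{2Lt_j}|\Delta P_u\Phi_j|\,du\le Ct_j^{s/2}r_j^{-1}\ell_j^4 .
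\]
For $j\ge1$, \eqref{eq:decay} gives $|x|r_j^{-1}\ell_j(x)^4\le C\ell_j(x)$. Thus $\int|\phi-x\cdot\Psi|\,d\nu$ is bounded by the first two terms of \eqref{eq:master}.

Next we estimate the size of the critic. We claim that for $t\le\tau_j$,
\[
\E\big[\br{\tX_t}^2\ell_j(\tX_t)^4\big]\le C(m_j+\pi_j).
\]
Both $Y$ and $Y'$ have law $\nu/2$, so the case $j=0$ is clear. For $j\ge1$, \eqref{eq:decay} bounds the integrand by $C\ell_j(\tX_t)^2$. The event $r_j\br{Y'}>1$ therefore contributes at most $C\pi_j$. On its complement, $|\tX_t-Y|^2\le C\tau_j+2L\tau_j|\epsilon|^2$, so \eqref{eq:shift} gives $\ell_j(\tX_t)^2\le Ce^{|\epsilon|^2/16}\ell_j(Y)$. Taking expectations proves the claim. Since
\[
\int_{t_j}^{\tau_j}\big(r_j^{s-1}\tau_j^{-1}+r_j^{-1}t^{(s-2)/2}\big)^2dt\le Cr_j^{2s-4}\gamma_j,
\]
the bounds \eqref{eq:f} and \eqref{eq:overlap}, with the Cauchy--Schwarz inequality in $j$, yield
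\[
\|f\|^2:=\int_0^T\E|f_t(\tX_t)|^2dt\le C\sum_jr_j^{2s-4}\gamma_j(m_j+\pi_j).
\]

By conditioning on $\tX_t$, the left side of \eqref{eq:identity} is at most $2\sqrt D\,\|f\|$ in absolute value. By \eqref{eq:heat} and \eqref{eq:overlap}, $|\Psi(z)|\le C\br z$, so the middle term on the right side is at most $C\sqrt D$ in absolute value. With \eqref{eq:absorb}, we get
\[
\Big|\int x\cdot\Psi\,d\mu\Big|\le\frac{\zeta_s}2+C\sqrt D\,(1+\|f\|).
\]
Add the bound for $\phi-x\cdot\Psi$, take the supremum over $\phi\in\mathcal F_s$, and subtract the finite quantity $\zeta_s/2$. Since $\gamma_0m_0\ge1$, this gives \eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w2}}

Let $J$ be the least integer with $r_J^4\le\delta$, and put $\lambda_j=\Lambda(1+\log(J+1))$ for all $j$. This choice satisfies \eqref{eq:schedule}, and for $s=2$ we have $\gamma_j=\lambda_j\le C\log\log(1/\delta)$. By \eqref{eq:overlap}, Proposition~\ref{prop:master} and Lemma~\ref{lem:compare},
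\[
\sum_j(m_j+\pi_j)\le Cm_0\le C(1+\zeta_2).
\]
Write $\delta'=\delta\log\log(1/\delta)$, so that $\delta\le\delta'\le1$. Letting every $t_j\downarrow0$ in \eqref{eq:master} gives
\[
\zeta_2\le C\sqrt\delta+C\sqrt{\delta'(1+\zeta_2)} .
\]
Hence $\zeta_2\le C\sqrt{\delta'}$, and Lemma~\ref{lem:compare} gives $W_2(q,p)^2\le C\sqrt{\delta'}$. We also record that $m_0\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:w1}}

Let $J$ be the least integer with $r_J^{k+4}\le\delta$ and write $r=r_J$, so that $\delta\le Cr^{k+4}$. Choose
\[
\lambda_j=\Lambda(2+J-j),\qquad t_j=\tfrac12\tau_j\,(r/r_j)^{2k+4}.
\]
This is a schedule, since $\sum_{i\ge2}e^{-i}<e^{-1}$. For $s=1$ it satisfies
\[
\gamma_j\le C(2+J-j),\qquad \sqrt{t_j}\le r\,(r/r_j)^{k+1}.
\]

For $\rho>0$, condition \eqref{eq:mass} gives
\[
\int e^{-|x|/\rho}dp=\int_0^\infty p\{|x|\le\rho u\}\,e^{-u}du\le C\rho^k .
\]
The function $e^{-|x|/\rho}$ is $1/\rho$-Lipschitz, so its integral against $q$ is at most $C\rho^k+\zeta_1/\rho$. Take $\rho=Kr_j$ with a parameter $K\ge1$. By \eqref{eq:decay}, with $C$ independent of $K$,
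\[
m_j\le C\Big(K^kr_j^k+\frac{\zeta_1}{Kr_j}\Big),\qquad \nu\{|x|\le r\}\le C\Big(K^kr^k+\frac{\zeta_1}{Kr}\Big).
\]
The first bound also holds for $j=0$, because $m_0\le C$ by the previous proof. Summing geometric series, we see that the first two terms of \eqref{eq:master} are at most $C(K^kr^{k+1}+\zeta_1/K)$. Fix $K$ so large that the coefficient of $\zeta_1$ here is at most $1/2$.

Put $\Sigma=\sum_j(2+J-j)r_j^{k-2}$. Since $\Sigma\ge J+2$ and $\sum_jr_j^{-2}\pi_j\le C$,
\[
\sum_jr_j^{-2}\gamma_j(m_j+\pi_j)\le C\big(\Sigma+\zeta_1r^{-3}\big).
\]
Thus \eqref{eq:master} gives $\zeta_1\le Cr^{k+1}+C\sqrt{\delta\Sigma}+C\sqrt{\zeta_1r^{k+1}}$, and therefore
\[
W_1(q,p)\le\zeta_1\le C\delta^{(k+1)/(k+4)}+C\sqrt{\delta\Sigma}.
\]
Finally, $\Sigma\le Cr^{k-2}$ if $k<2$, $\Sigma\le C(J+2)^2$ if $k=2$, and $\Sigma\le C(J+2)$ if $k>2$. We have $J+2\le C\log(1/\delta)$, and $(k+1)/(k+4)\ge1/2$ for $k\ge2$. In each case the right side is at most $C\omega_k(\delta)$. \qed

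\subsection{Proof of Theorem~\ref{thm:sharp}}

We return to the original interpolant, without the normalization above. Fix a unit vector $\mathbf e$ and identify $x\in[-1,1]$ with $x\mathbf e\in\R^d$.

\paragraph{A family of pairs.}
Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1,2,3\}$. For $j\ge1$, let $\varrho_j$ be the law of
\[
8^{-j}\Big(1+\sum_{n\ge1}\xi_n8^{-n}\Big),
\]
and let $\Gamma_j\subset8^{-j}[1,10/7]$ be its support. Two points of $\Gamma_j$ whose digits first differ at position $n$ are at distance between $\frac478^{-j-n}$ and $4\cdot8^{-j-n}$. In particular, each $\xi_n$ is a function on $\Gamma_j$.

Given weights $w_j\ge0$ with $\sum_jw_j\le1/4$, let $p$ be the sum of $\sum_jw_j\varrho_j$, its reflection through the origin, and the remaining mass. The remaining mass is either placed at $0$ or split equally between $\pm1$. In both cases $p$ has mean zero. Each $\Gamma_j$ is at distance at least $8^{-j}/2$ from the rest of the support of $p$.

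Let $(\psi(0),\dots,\psi(3))=(\frac13,-1,1,-\frac13)$. Given numbers $a_{j,n}\ge0$, finitely many of them nonzero, with $\sum_na_{j,n}\le1/2$ for each $j$, put
\[
q=p+\mu,\qquad \mu=\sum_{j,n\ge1}w_ja_{j,n}\,\psi(\xi_n)\,\varrho_j .
\]
Then $q$ is a probability measure and $q\ge p/2$.

\begin{lemma}\label{lem:family}
For every such pair,
\[
W_1(q,p)\ge c\sum_{j,n}w_ja_{j,n}8^{-j-n},\qquad
W_2(q,p)^2\ge c\sum_jw_ja_{j,1}8^{-2j},\qquad
D\le C\sum_{j,n}w_ja_{j,n}^28^{-4j-2n}.
\]
\end{lemma}

\begin{proof}
On $\Gamma_j$ define $\phi_1=\sum_n8^{-j-n}\psi(\xi_n)$ and $\phi_2=8^{-2j}\psi(\xi_1)$. Let both functions vanish on the rest of the support of $p$. The separation properties give $|\phi_s(x)-\phi_s(x')|\le C|x-x'|^s$ on this support, so $W_s(q,p)^s\ge c\int\phi_s\,d\mu$. The variables $\psi(\xi_n)$ are independent and centered, with variance $5/9$. This proves the first two inequalities.

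\emph{Step 1: the observation kernel.} Fix $t\in(0,1/2]$ and put $v=\sigma_t^2$, so that $c_0t\le v\le Ct$. Let $g$ be the density of $\mathcal N(0,v\,\mathrm{Id})$ and $\widetilde p_t$ the density of $\tX_t$. Then
\[
D=\int_0^{1/2}\|\widetilde p_t\widetilde v_t\|_t^2\,dt,\qquad\text{where }\ \|V\|_t^2=\int_{\R^d}\frac{|V(y)|^2}{\widetilde p_t(y)}\,dy .
\]
Since $I\in C^4$ and $I_0(x,z)=x$, the function $R(x,z)=I_t(x,z)-x$ and its derivatives up to order three are bounded by $Cv$ on $[-1,1]^2$. Fix $y\in\R^d$ and write $u=|y-x|/\sqrt v$. We have
\[
g(y-I_t(x,z))=g(y-x)\,e^{\Theta(x,z)},\qquad \Theta=\frac{(y-x)\cdot R}{v}-\frac{|R|^2}{2v}.
\]
Here $|\Theta|\le C\sqrt v\,(1+u)$, and the derivatives of $\Theta$ in $(x,z)$ up to order three are bounded by $C(1+u)$. Since $q\ge p/2$,
\begin{equation}\label{eq:density}
\widetilde p_t(y)\ge c\int e^{-Cu}g(y-x)\,p(dx).
\end{equation}
By antisymmetry, $q$ may again be replaced by $\mu$ in the formula for $\widetilde p_t\widetilde v_t$. This gives $2\widetilde p_t\widetilde v_t=V_1+V_2$, where
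\begin{align*}
V_1(y)&=\int\kappa(x)\,g(y-x)\,\mu(dx),\qquad \kappa(x)=\int(z-x)\,e^{\Theta(x,z)}p(dz),\\
V_2(y)&=\int g(y-x)\Big(\int(x-z)\,e^{\Theta(x,z)}\mu(dz)\Big)p(dx).
\end{align*}
Because $p$ is centered, $\kappa(x)=-x+\int(z-x)(e^\Theta-1)\,p(dz)$. Thus $|\kappa(x)|\le C(|x|+\sqrt v)e^{Cu}$, while the first three derivatives of $\kappa$ are bounded by $Ce^{Cu}$. It follows that
\begin{equation}\label{eq:kernel}
\big|\partial_x^i\big(\kappa(x)g(y-x)\big)\big|\le Cv^{-i/2}\big(|x|+\sqrt v\big)e^{Cu}g(y-x),\qquad 0\le i\le3 .
\end{equation}

\emph{Step 2: cancellation.} Let $Q\subset\Gamma_j$ be a set obtained by fixing $\xi_1,\dots,\xi_{n-1}$, and put $\rho=8^{-j-n}$, so that $\operatorname{diam}Q\le4\rho$. The vector $\psi$ is a multiple of a third difference. Hence the measure $\one_Q\psi(\xi_n)\varrho_j$ annihilates polynomials of degree at most two, and for every $C^3$ function $G$,
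\begin{equation}\label{eq:taylor}
\Big|\int_QG\,\psi(\xi_n)\,d\varrho_j\Big|\le C\rho^3\varrho_j(Q)\sup_{\operatorname{conv}Q}|G'''| .
\end{equation}
Take $G(x)=\kappa(x)g(y-x)$. If $\rho\le\sqrt v$, then $u$ varies by at most $4$ on $\operatorname{conv}Q$. So the supremum in \eqref{eq:taylor} is bounded by the right side of \eqref{eq:kernel} with $i=3$ at any point of $Q$, after enlarging $C$. If $\rho>\sqrt v$, use \eqref{eq:kernel} with $i=0$ directly. On $\Gamma_j$ we have
\[
\min\{1,(\rho/\sqrt v)^3\}\,(|x|+\sqrt v)\le3\cdot8^{-j}\min\{1,\rho^2/v\}.
\]
In both cases, therefore,
\[
\Big|\int_QG\,\psi(\xi_n)\,d\varrho_j\Big|\le C8^{-j}\vartheta_{j+n}(t)\int_Qe^{Cu}g(y-x)\,\varrho_j(dx),\qquad \vartheta_m(t):=\min\{1,8^{-2m}/t\}.
\]
For $V_2$, apply \eqref{eq:taylor} in the variable $z$ to $(x-z)e^{\Theta(x,z)}$, whose third derivative is bounded by $Ce^{Cu}$. Summing over $Q$, $j$ and $n$, we find a constant $C_1$ such that
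\begin{equation}\label{eq:flux}
|\widetilde p_t\widetilde v_t|\le C\,\mathcal T(H_t+H_*),\qquad \mathcal TH(y):=\int H(x)\,e^{C_1u}g(y-x)\,p(dx),
\end{equation}
where the function $H_t$ and the number $H_*$ are
\[
H_t=\sum_{j,n}8^{-j}a_{j,n}\vartheta_{j+n}(t)\one_{\Gamma_j},\qquad H_*=\sum_{j,n}w_ja_{j,n}8^{-3j-3n}.
\]

\emph{Step 3: integration.} By \eqref{eq:density} and the Cauchy--Schwarz inequality,
\[
\frac{(\mathcal TH(y))^2}{\widetilde p_t(y)}\le C\int H(x)^2e^{Cu}g(y-x)\,p(dx).
\]
Integrating in $y$ gives
\begin{equation}\label{eq:L2}
\|\mathcal TH\|_t^2\le C\int H^2dp .
\end{equation}
A direct computation shows that
\[
\int_0^\infty\vartheta_m\vartheta_{m'}\,dt=2\big(1+|m-m'|\log8\big)\,8^{-|m-m'|}\,8^{-m-m'}.
\]
By Young's convolution inequality, for any finitely many real numbers $c_m$,
\begin{equation}\label{eq:schur}
\int_0^\infty\Big(\sum_mc_m\vartheta_m\Big)^2dt\le C\sum_mc_m^28^{-2m}.
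\end{equation}
Thus $\iint H_t^2\,dp\,dt\le C\sum_{j,n}w_ja_{j,n}^28^{-4j-2n}$. The Cauchy--Schwarz inequality gives the same bound for $H_*^2$. Now \eqref{eq:flux} and \eqref{eq:L2} prove the third inequality.
\end{proof}

In each case below, we construct a pair for every large integer $J$. It satisfies $D\le\delta_J$ and the required lower bound at $\delta=\delta_J$, where $\delta_J\to0$ and $\delta_{J-1}/\delta_J$ is bounded. This suffices: given a small $\delta$, the first $J$ with $\delta_J\le\delta$ has $\delta_J\ge c\delta$. Weights and coefficients that are not specified are zero.

\paragraph{Part (b).}
Place the remaining mass of $p$ at $\pm1$. For $k=0$, take $w_J=1/4$. For $0<k\le2$, take $w_j=b\,8^{-kj}$ for all $j\ge1$, and for $k>2$ take $w_1=b$. If $b=b(k)>0$ is small enough, then $\sum_jw_j\le1/4$ and \eqref{eq:mass} holds with $A=1$. We apply Lemma~\ref{lem:family} as follows.
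\begin{itemize}
\item For $0\le k<2$, take $a_{J,1}=1/2$. Then $W_1\ge c8^{-(k+1)J}$ and $D\le\delta_J:=C8^{-(k+4)J}$.
\item For $k=2$, take $a_{j,n}=a8^{3j+n}$ for $j,n\le J$, with $a=8^{-4J}/4$. Then $W_1\ge caJ^2$ and $D\le\delta_J:=Ca^2J^2$.
\item For $k>2$, take $a_{1,n}=a8^n$ for $n\le J$, with $a=8^{-J}/4$. Then $W_1\ge caJ$ and $D\le\delta_J:=Ca^2J$.
\end{itemize}
In each case $\log(1/\delta_J)$ is of order $J$, and $W_1\ge c\,\omega_k(\delta_J)$.

\paragraph{Part (a).}
Take $w_j=1/(4J)$ and $a_{j,1}=a8^{2j}$ for $j\le J$, with $a=8^{-2J}/2$. Place the remaining mass $1/2$ at the origin. Lemma~\ref{lem:family} gives $W_2^2\ge ca$ and $D\le Ca^2$. We use the atom to improve the second bound by a factor $\log J$.

In \eqref{eq:flux} we now have $H_t=a8^j\vartheta_{j+1}(t)$ on $\Gamma_j$ for $j\le J$, and $H_*\le Ca/J$. Given $\lambda\ge1$, write $H_t=H_t^-+H_t^+$, where $H_t^-=H_t\one_{\{t\le8^{-2j}/\lambda\}}$ on $\Gamma_j$. By \eqref{eq:L2},
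\[
\int_0^{1/2}\|\mathcal TH_t^-\|_t^2\,dt\le C\sum_{j\le J}w_j\,a^28^{2j}\,\frac{8^{-2j}}{\lambda}\le\frac{Ca^2}{\lambda}.
\]
If $H_t^+(x)\ne0$, then $|x|^2\le C\lambda v$. The atom and \eqref{eq:density} give $\widetilde p_t(y)\ge ce^{-C|y|/\sqrt v}g(y)$. Using $g(y-x)^2/g(y)=e^{|x|^2/v}g(y-2x)$, we obtain for such $x$
\[
\int\frac{e^{2C_1u}g(y-x)^2}{\widetilde p_t(y)}\,dy\le Ce^{|x|^2/v}\,\E\,e^{C(|x|/\sqrt v+|\epsilon|)}\le Ce^{C_2\lambda}
\]
with a constant $C_2>0$. Minkowski's integral inequality and \eqref{eq:schur} give
\[
\int_0^{1/2}\|\mathcal TH_t^+\|_t^2\,dt\le Ce^{C_2\lambda}\int_0^\infty\Big(\sum_{j\le J}\frac{a8^j}{4J}\,\vartheta_{j+1}(t)\Big)^2dt\le Ce^{C_2\lambda}\,\frac{a^2}{J}.
\]
By \eqref{eq:L2}, the constant $H_*$ contributes at most $Ca^2/J^2$. With $\lambda=(\log J)/(2C_2)$, we conclude that
\[
D\le\delta_J:=\frac{Ca^2}{\log J}.
\]
Since $\log\log(1/\delta_J)$ is of order $\log J$, we have $W_2^4\ge ca^2\ge c\,\delta_J\log\log(1/\delta_J)$. \qed

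\subsection{Proof of Corollary~\ref{cor:top}}

One direction is Theorem~\ref{thm:w2}. For the other, suppose that $W_2(q_n,p)\to0$. Let $g_t$ be the density of $\sigma_t\epsilon$. For the pair $(q_n,p)$ and $(t,y)\in(0,1/2]\times\R^d$, define
\[
(\rho_n,V_n,G_n)(t,y)=\E\Big[\big(1,\ X_1-X_0,\ |X_1-X_0|^2\big)\,g_t\big(y-I_t(Y,Y')\big)\Big].
\]
These are integrals against $q_n\otimes p$ of continuous functions of at most quadratic growth. They therefore converge pointwise to their values $(\rho,V,G)$ for the pair $(p,p)$. Here $\rho>0$, and $V=0$ by antisymmetry, so $|V_n|^2/\rho_n\to0$ pointwise. Moreover, $|V_n|^2/\rho_n\le G_n$, and
\[
\iint G_n\,dy\,dt=\frac12\iint|x-z|^2q_n(dx)\,p(dz)\longrightarrow\iint G\,dy\,dt<\infty .
\]
The generalized dominated convergence theorem gives $D(q_n,p)=\iint|V_n|^2/\rho_n\,dy\,dt\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:bounded}}

Let $h$ be a smooth, compactly supported, radial function on $\R^{2d}$ that equals $1$ when both arguments lie in the given ball. The path
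\[
h(x,z)\,I_t(x,z)+\big(1-h(x,z)\big)\big((1-t)x+tz\big)
\]
satisfies the conditions of \S\ref{sec:interp} and is affine at infinity. It defines the same divergence as $I$ for laws supported in the ball, so Theorems~\ref{thm:w2} and~\ref{thm:w1} apply. \qed

\subsection{Proof of Proposition~\ref{prop:wild}}

Fix a unit vector $\mathbf e$. Choose a smooth $h:\R\to\R$ with $h(0)=1$ and $h=0$ on $[1/2,\infty)$, and a smooth $G:\R^d\to[1,\infty)$ with $G(\pm n\mathbf e)\ge1/\delta_n$ for all $n\ge1$. The path
\[
I_t(x,z)=h\big(tG(x)\big)\,x+h\big((1-t)G(z)\big)\,z
\]
satisfies the conditions of \S\ref{sec:interp}. Let $q_n$ put mass $1/(2n^2)$ at each of $\pm n\mathbf e$ and the rest at the origin. Then $W_1(q_n,p)=1/n$ and $W_2(q_n,p)=1$.

For $\delta_n\le t\le1/2$ we have $I_t(Y,Y')=0$ almost surely. At these times $\tX_t$ is independent of the endpoints, so $\widetilde v_t=\E(X_1-X_0)=0$. At all other times, $\E|\widetilde v_t(\tX_t)|^2\le\E|X_1-X_0|^2=1$. Hence $D(q_n,p)\le\delta_n$. \qed

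\end{document}
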